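# Exhaustive Search of Markov Blanket Structures Is Optimal for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov blanket (MB) structures are often selected by their classification error. Visweswaran and Cooper counted these structures in order to measure the cost of searching them. We show that, for this criterion, their count $MB(n)$ is also a lower bound. We construct distributions on $n$ binary variables under which one structure, up to equivalence, is almost error-free, while every other structure within a parent limit always predicts the majority class. Consequently, a search guided by error rates must evaluate a constant fraction of all $MB(n)$ structures, even to come within a constant of the best error. We also show that access to the data does not improve the exponent. Under the strong exponential time hypothesis, minimizing training error takes $MB(n)^{1-o(1)}=2^{(1/2-o(1))n^2}$ time as soon as no node may have all other nodes as parents. The corresponding tight bound holds for smaller parent limits, down to two.

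## 1. INTRODUCTION

A common way to build a classifier is to choose a Bayesian network (BN) structure, estimate its tables by maximum likelihood, and predict the more probable value of a target variable. Only the *Markov blanket* (MB) structure of the target affects the prediction. Visweswaran and Cooper derived a formula for the number $MB(n)$ of such structures on $n$ variables and found it to be much smaller than the number $BN(n)$ of BN structures (Visweswaran and Cooper 2014). They offered the ratio as a measure of what is saved by searching the smaller space. We ask how much more can be saved.

The answer depends on the score. For a score that is a sum over nodes, optimization is NP-hard (Chickering 1996), but dynamic programming takes only $2^n$ steps up to polynomial factors (Koivisto and Sood 2004; Silander and Myllymäki 2006). The most likely tree-augmented naive Bayes structure can be found in polynomial time (Friedman, Geiger et al. 1997). For such scores the count $MB(n)=2^{(1/2+o(1))n^2}$ greatly overstates the cost.

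Classification error does not decompose in this way. It is usually optimized heuristically by a *wrapper*, which fits candidate structures and compares their errors (Kohavi and John 1997; Keogh and Pazzani 1999; Pernkopf and Bilmes 2010). The search space has been reduced by merging equivalent structures (Acid, de Campos et al. 2005; Mihaljević, Bielza et al. 2018), and a related margin score has been optimized exactly by branch and bound (Peharz and Pernkopf 2012). The closest lower bound that we know concerns subsets of features. Their Bayes errors can occur in any order consistent with inclusion, so selecting the best subset of a given size by comparing errors can require exhaustive search (Cover and Van Campenhout 1977). That argument involves fewer than $2^n$ candidates and does not address the choice of arcs.

We prove two lower bounds for the choice of the whole structure. The first is unconditional, applies to wrappers, and matches $MB(n)$ to within a constant factor. The second applies to all algorithms, assumes the strong exponential time hypothesis, and matches the exponent of exhaustive search at every parent limit from 2 to $n-2$. We know of no earlier superexponential lower bound for this problem.

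Sections 2 and 3 review BN classifiers and MB structures. Section 4 bounds the number of evaluations, and Section 5 bounds the running time. Section 6 compares the bounds with the size of the search space, and Section 7 summarizes.

## 2. BAYESIAN NETWORK CLASSIFIERS

All variables are binary. The domain consists of a target $T$ and a set $V$ of $m=n-1$ *features*. We identify an input $x$ with the set of features that take the value 1.

An MB structure $G$ specifies a set $P\subseteq V$ of parents of $T$, a disjoint set $C\subseteq V$ of children of $T$, and a set $\mathrm{pa}(c)\subseteq V$ of further parents for each child $c$. It is acyclic and has no other arcs. We call it *full* if $P\cup C=V$.

Let $\mathcal M_d$ be the set of MB structures in which every node has at most $d$ parents, counting $T$, and let $MB_d(n)=|\mathcal M_d|$. We assume that $2\le d\le n-2$. Some limit is needed, because at $d=n-1$ the structure with $P=V$ reproduces the conditional distribution of $T$ and trivially has the least error.

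Given a distribution $p$, each table of $G$ is set to the corresponding conditional distribution of $p$. For a function $f$ on sets of features, write

$$f[G]=f(P)+\sum_{c\in C}\big(f(\mathrm{pa}(c)\cup\{c\})-f(\mathrm{pa}(c))\big). \qquad (1)$$

The log-odds that $G$ assigns to $T=1$ at input $x$ is $\ell_x[G]$, where

$$\ell_x(S)=\ln\frac{p(T=1,\;X\cap S=x\cap S)}{p(T=0,\;X\cap S=x\cap S)}.$$

The classifier predicts 1 if $\ell_x[G]>0$ and predicts 0 otherwise. Its *error* is its probability of a mistake under the same $p$. When $p$ is the empirical distribution of a data set, this is the training error with maximum likelihood parameters.

For $G\in\mathcal M_d$, Equation 1 involves only sets of size at most $d$. In all our constructions, $\ell_x(S)$ is finite for these sets at every input of positive probability, so no convention about empty table entries is needed.

## 3. MARKOV BLANKET STRUCTURES

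Form a directed acyclic graph (DAG) $G^\circ$ on $V$ by deleting $T$, ordering $P$, and adding an arc from each node of $P$ to every later one. A node $c\in A$ is the *head* of a set $A\subseteq V$ if $c\in P\cup C$ and all other members of $A$ are parents of $c$ in $G^\circ$. A set has at most one head. Put $\chi_G(A)=1$ if $A$ is empty or has a head, and $\chi_G(A)=0$ otherwise. This is the *characteristic imset* of $G$ evaluated at $A\cup\{T\}$ (Hemmecke, Lindner et al. 2012).

Every set function has a unique expansion $f(S)=\sum_{A\subseteq S}\hat f(A)$. Substituting it in Equation 1 gives

$$f[G]=\sum_A\hat f(A)\,\chi_G(A). \qquad (2)$$

We call $G$ and $D$ *equivalent* if $\chi_G=\chi_D$. Equivalent structures give the same log-odds. The following property of characteristic imsets is known from the work just cited, and we include a proof for our setting.

**Lemma 1.** *If $\chi_G(A)\ne\chi_D(A)$, then $\chi_G(B)\ne\chi_D(B)$ for some $B\subseteq A$ with $1\le|B|\le3$.*

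*Proof.* Suppose that $|A|\ge4$, that the two functions agree on all such $B$, and that $A$ has head $c$ in $G$. Agreement on pairs means that $G^\circ$ and $D^\circ$ have the same adjacencies within $A$. Choose $c'\in A$ with no child in $A$ in $D^\circ$.

If $c'$ were nonadjacent to another node $i\in A$, then neither would be $c$. The set $\{c,c',i\}$ has a head in $G$, and hence in $D$, and this head can only be $c$. That gives an arc $c'\to c$ in $D^\circ$, a contradiction. Thus $c'$ is the head of $A$ in $D$. The argument is symmetric in $G$ and $D$. ∎

We also need the size of the search space. Throughout, put $k=d-1$ and

$$\Phi(m,k)=\sum_{j=0}^{m-1}\log_2\binom{j}{\le k},\qquad\text{where }\binom{j}{\le k}=\sum_{i\le k}\binom ji .$$

Let $Q_d(n)$ be the number of equivalence classes of full structures in $\mathcal M_d$.

**Lemma 2.** *(a) We have $2^{\Phi(m,k)}\le Q_d(n)\le MB_d(n)\le2^{(1+o(1))\Phi(m,k)}$, uniformly in $d$.*

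*(b) If $d\ge(1/2+\varepsilon)m$ for a fixed $\varepsilon>0$, then $Q_d(n)=\Omega(MB(n))$.*

*Proof.* (a) Order the features, make each a child of $T$, and let each choose at most $k$ earlier features as parents. The $2^\Phi$ resulting structures have different adjacencies and are therefore inequivalent.

Conversely, $G$ is determined by $P$, $C$ and $G^\circ$, and $G^\circ$ has in-degrees at most $k$. Specifying its parent sets with or without a topological order gives

$$MB_d(n)\le3^m\min\{\,m!\,2^{\Phi},\;(em/k)^{km}\,\}. \qquad (3)$$

Since $\binom j{\le k}\ge(j/k)^k$, we also have

$$\Phi(m,k)\ge k(m-1)\log_2\frac{m-1}{ek}. \qquad (4)$$

For $k\le\sqrt m$, the second bound in Equation 3 now gives the claim. For larger $k$, monotonicity in $k$ shows that $m\log m=o(\Phi)$, and the first bound gives the claim.

(b) We use two known results. First, $BN(m)=\Theta\big(m!\,2^{\binom m2}\rho^{-m}\big)$ for a constant $\rho\approx1.488$ (Robinson 1973; Stanley 1973). Second, the number of Markov equivalence classes of DAGs on $m$ nodes, divided by $BN(m)$, has a positive limit (Schmid and Sly 2022, Theorem 1.3). Here DAGs are Markov equivalent if they have the same adjacencies and v-structures.

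Collecting the terms of Visweswaran and Cooper's formula by the number $j$ of features that are not children gives

$$MB(n)=\sum_{j=0}^m\binom mj2^j\,2^{j(m-j)}BN(m-j)=O\Big(BN(m)\sum_{j\ge0}\frac{(2\rho)^j}{j!\,2^{\binom j2}}\Big)=O(BN(m)).$$

In a uniformly random DAG on $V$, the parent set of a node, given all other parent sets, is a uniform subset of its nondescendants. By Hoeffding's inequality, at most $me^{-2\varepsilon^2m}BN(m)$ DAGs have an in-degree of $d$ or more. Hence $\Omega(BN(m))$ Markov equivalence classes have a member with in-degrees at most $k$. Add $T$ as a parent of every node in these members. The resulting structures are inequivalent, because $\chi$ on pairs and triples determines adjacencies and v-structures. ∎

## 4. COUNTING THE EVALUATIONS NEEDED

By a *wrapper* we mean an adaptive, possibly randomized algorithm that learns about $p$ only by submitting structures from $\mathcal M_d$ and receiving their exact errors. Hill climbing, simulated annealing and genetic search on the error rate are examples. Allowing BN structures with at most $d$ parents would add nothing, since each has the same classifier as its MB structure.

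**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $\gamma>0$ such that the following hold whenever $2\le d\le\alpha m$.*

*(a) For every full $G\in\mathcal M_d$ and every sufficiently small $\eta>0$, there is a distribution under which $G$ has error $\eta$, while every inequivalent structure in $\mathcal M_d$ always predicts 0 and has error exactly $\gamma+\eta$.*

*(b) Suppose that, for every distribution, a wrapper returns with probability at least $1/2$ a structure in $\mathcal M_d$ whose error exceeds the minimum by less than $\gamma$. Then it makes at least $Q_d(n)/2-1$ evaluations in the worst case. This number is $MB_d(n)^{1-o(1)}$, and it is $\Omega(MB(n))$ if $d\ge(1/2+\varepsilon)m$ for a fixed $\varepsilon>0$.*

Taking $\alpha=d/m$ shows that the same number of evaluations is needed to find an exact minimizer for every $d\le n-2$.

We derive the theorem from distributions in which $T$ is a slightly noisy indicator of the event $X=\varnothing$. The distribution of the other inputs determines which structures recognize this event. For a random set $Y\subseteq V$, define its *avoidance exponent* by

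$$b(S)=-\ln\Pr(Y\cap S=\varnothing).$$

The exponent of a union of independent sets is the sum of their exponents.

**Lemma 3.** *Let $Y$ be a nonempty random set whose exponent $b$ is finite on sets of size at most $d$. Let $0<\gamma<1/2$ and $\Gamma=\ln((1-\gamma)/\gamma)$. Suppose that $\max_{D\in\mathcal M_d}b[D]\le\Gamma$ and that every maximizer is full. Then, for all sufficiently small $\eta>0$, there is a distribution under which the maximizers have error $\eta$, while all other members of $\mathcal M_d$ always predict 0 and have error $\gamma+\eta$.*

*Proof.* Add each feature to $Y$ independently with probability $1-e^{-\tau}$. This adds $\tau|S|$ to $b(S)$. It therefore adds $\tau m$ to the value of each maximizer and at most $\tau m$ to any other value. Choose $\tau>0$ so that the new exponent satisfies $b[D]>\Gamma$ for the maximizers and $b[D]<\Gamma$ for all other structures.

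Give $(T=1,X=\varnothing)$ probability $\gamma$. For $y\neq\varnothing$, put

$$p(T=1,X=y)=\eta\Pr(Y=y),\qquad p(T=0,X=y)=(1-\gamma-\eta)\Pr(Y=y).$$

Then

$$\ell_x(S)=\begin{cases}\ln\dfrac{\gamma e^{b(S)}+\eta}{1-\gamma-\eta}&\text{if }x\cap S=\varnothing,\\[3mm] \ln\dfrac{\eta}{1-\gamma-\eta}&\text{otherwise.}\end{cases}$$

As $\eta\to0$, we have $\ell_\varnothing[D]\to b[D]-\Gamma$. For small $\eta$, exactly the maximizers predict 1 at $\varnothing$.

For $x\neq\varnothing$, compare the terms of Equation 1 for $\ell_x$ with those for $\ell_\varnothing$. The term for $P$ does not increase. The term for a child with a parent in $x$ becomes zero, whereas it was nonnegative. The term for any other child decreases if that child is in $x$ and is otherwise unchanged. Thus $\ell_x[D]\le\ell_\varnothing[D]$, and the nonmaximizers always predict 0.

In a full structure, either $x$ meets $P$ or some child in $x$ has no parent in $x$. The corresponding term tends to $-\infty$ as $\eta\to0$, while all other terms are bounded above. The maximizers therefore predict 1 only at $\varnothing$. The stated errors follow. ∎

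**Example.** A simple choice of $Y$ already hides $2^{(1/2-o(1))n^2}$ alternatives with $\gamma=0.01$. Let $d=\lfloor0.51m\rfloor$. Let $H$ be a graph on $V$ with degrees at most $d-1$ and at most $0.26m^2$ nonedges. Almost all of the $2^{\binom m2}$ graphs qualify. Put $\nu=(m-d)^{-2}$. Let $Y$ contain one uniformly chosen feature and, independently for each nonedge, both of its endpoints with probability $1-e^{-\nu}$. Then

$$b(S)=-\ln(1-|S|/m)+\nu\cdot\#\{\text{nonedges meeting }S\}.$$

In maximizing $b[D]$ we may assume that $P=\varnothing$, since turning $P$ into children with the arcs of $D^\circ$ gives an equivalent member of $\mathcal M_d$. Making another feature a child increases $b[D]$. Suppose that $j$ has feature parents $S$, with $|S|\le d-2$, and put $u=m-|S|$. Adding an arc $i\to j$ changes $b[D]$ by

$$\ln\Big(1+\frac1{u(u-2)}\Big)-\nu\,\mathbf 1[ij\text{ is a nonedge}].$$

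The logarithm lies strictly between 0 and $\nu$. It therefore pays to delete all arcs outside $H$, and then to add the missing edges of $H$ along a topological order. So every maximizer is full and has exactly the adjacencies of $H$. Its value is at most $m/(m-d)+0.52\nu m^2<4.21<\ln99$, and Lemma 3 applies with $\gamma=0.01$.

To reach a constant fraction of $MB(n)$, we must hide the v-structures as well as the adjacencies.

*Proof of Theorem 1.* Fix a full $G\in\mathcal M_d$. Let $\delta(D)$ be the sum of $m^{-|B|}$ over the sets $B$ with $1\le|B|\le3$ and $\chi_D(B)\ne\chi_G(B)$. By Lemma 1, $\delta(D)>0$ exactly when $D$ is inequivalent to $G$. We build $Y$ from two ingredients. The first makes it nonempty, and the second favors $G$.

*The first ingredient* is one uniformly chosen feature. If $Z_j$ is the set of values of $j$ independent uniform draws from $V$, its exponent is

$$b_0(S)=-\ln(1-|S|/m)=\sum_{j\ge1}\frac{\Pr(Z_j\subseteq S)}j .$$

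By Equation 2, $b_0[D]=\sum_j\Pr(\chi_D(Z_j)=1)/j$. For every $D\in\mathcal M_d$ and $|B|\le3$,

$$\Pr\big(B\subseteq Z_j,\ \chi_D(Z_j)=1\big)\le j^4\,m^{-|B|}\alpha^{j-4}. \qquad (5)$$

To see this, choose draws that produce the members of $B$ and a draw that produces the head, in at most $j^4$ ways. The former take their required values with probability $m^{-|B|}$. At least $j-4$ draws remain, and each must equal the head or one of its parents, which has probability at most $d/m\le\alpha$.

Put $c_\alpha=\sum_{j\ge1}j^3\alpha^{j-4}$. Equation 5 with $B=\varnothing$ gives the first inequality below. Lemma 1 and Equation 5, applied to both $G$ and $D$, give the second:

$$b_0[G]\le c_\alpha,\qquad|b_0[G]-b_0[D]|\le2c_\alpha\,\delta(D). \qquad (6)$$

*The second ingredient* is a perturbed product distribution. To control the perturbation we use the norm

$$\|f\|=\max_{0\le|B|\le3}\;m^{|B|}\sum_{A\supseteq B}|\hat f(A)|.$$

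Both $|f(S)|$ and $|f[D]|$ are at most $\|f\|$. Moreover,

$$|f[G]-f[D]|\le\|f\|\,\delta(D),\qquad\|f_1f_2\|\le8\|f_1\|\,\|f_2\|. \qquad (7)$$

The first inequality follows from Equation 2 and Lemma 1. For the second, the coefficient of $f_1f_2$ at $A$ is $\sum_{A_1\cup A_2=A}\hat f_1(A_1)\hat f_2(A_2)$. If $B\subseteq A_1\cup A_2$, then $B_1\subseteq A_1$ and $B\setminus B_1\subseteq A_2$ for one of the at most eight subsets $B_1$ of $B$.

Define $g$ by $\hat g(A)=(2\chi_G(A)-1)m^{-|A|}$ for $1\le|A|\le3$, with all other coefficients zero. Then

$$g[G]-g[D]=\delta(D),\qquad\|g\|\le\sum_j\binom mjm^{-j}<3.$$

Let $\theta=1/200$ and $\kappa=\theta^3/4$. Define a random set $W$ by

$$\Pr(W=R)=\frac{(\theta/m)^{|R|}}{(1+\theta/m)^m}-\kappa(-1)^{|R|}\sum_{A\supseteq R}\hat g(A).$$

The second term vanishes for $|R|>3$. For $|R|\le3$ its absolute value is at most $3\kappa m^{-|R|}$, while the first term is at least $\theta^3e^{-\theta}m^{-|R|}$. These numbers are therefore nonnegative. Summing over the sets $R$ disjoint from $S$ gives

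$$\Pr(W\cap S=\varnothing)=(1+\theta/m)^{-|S|}-\kappa g(S).$$

In particular, the case $S=\varnothing$ shows that they sum to 1.

Put $\varphi(S)=(1+\theta/m)^{|S|}-1$ and $u=\kappa g\,(1+\varphi)$. The coefficients of $\varphi$ are $(\theta/m)^{|A|}$ for $A\ne\varnothing$, so $\|\varphi\|\le2\theta$. By Equation 7,

$$\|u-\kappa g\|\le48\theta\kappa\le\frac\kappa4,\qquad\|u\|\le4\kappa,\qquad\sum_{j\ge2}\|u^j\|\le4\kappa\sum_{j\ge1}(32\kappa)^j\le\frac\kappa4 .$$

The exponent of $W$ is $b_1(S)=|S|\ln(1+\theta/m)-\ln(1-u(S))$. Expanding the last logarithm gives

$$b_1(S)=|S|\ln(1+\theta/m)+\kappa g(S)+\psi(S),\qquad\|\psi\|\le\kappa/2 .$$

The contribution of the first term is largest for full structures. Hence

$$b_1[G]\le1,\qquad b_1[G]-b_1[D]\ge\kappa\,\delta(D)/2. \qquad (8)$$

Now fix an integer $L>4c_\alpha/\kappa$. Let $Y$ be the union of one uniform feature and $L$ copies of $W$, all independent. Its exponent is $b=b_0+Lb_1$. By Equations 6 and 8, the maximizers of $b[D]$ are exactly the structures equivalent to $G$, and the maximum is at most $c_\alpha+L$. Lemma 3 proves (a) with $\gamma=1/(1+e^{c_\alpha+L})$, which depends only on $\alpha$.

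For (b), choose one of the $Q_d(n)$ classes uniformly and present its distribution, using the same $\eta$ for all classes. Suppose that the wrapper makes at most $t$ evaluations, and fix its random choices. When every answer is $\gamma+\eta$, it submits or returns at most $t+1$ structures. Unless one of them is in the chosen class, this is the run that occurs, and it fails. The probability of success is thus at most $(t+1)/Q_d(n)$. Lemma 2 completes the proof. ∎

## 5. THE TIME COMPLEXITY OF SEARCH

We now allow the algorithm to read the data. The *strong exponential time hypothesis* (SETH) states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$ (Impagliazzo and Paturi 2001).

**Theorem 2.** *Let $d(n)$ be computable in polynomial time, with $2\le d(n)\le n-2$ and $d(n+1)-d(n)\in\{0,1\}$ for large $n$. Assume SETH, and let $0<\varepsilon<1$. No algorithm, given $N$ records on $n$ binary variables, finds a structure of least training error in $\mathcal M_{d(n)}$ in time*

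$$MB_{d(n)}(n)^{1-\varepsilon}\,(nN)^{O(1)}.$$

The derivation has two steps. We first show that a data set can impose local tests on a structure. We then use such tests to encode a formula with almost $\log_2MB_d(n)$ variables.

A *test system* on $U\subseteq V$ consists of a list of tests and a weight $w_A\in\{-1,0,1\}$ for each pair and triple $A\subseteq U$. Weights that are not specified are zero. For $K\subseteq U$, put

$$\sigma_G(K)=\sum_{A\subseteq K}w_A\,\chi_G(A).$$

A *test* requires either $\sigma_G(K)\ge t$ or $\sigma_G(K)<t$, where $t$ is an integer, and it carries a positive integer penalty. The *width* of the system is the largest $|K|$. Let $\mathrm{fail}(G)$ be the total penalty of the tests that $G$ violates. Call $G$ *plain* if every feature is a child of $T$ and all arcs between features lie within $U$.

**Lemma 4.** *Fix $s\ge3$, and let $m$ be large. Consider a test system of width at most $s$ and total penalty $\Pi$, with $|U|\le m-2\sqrt m$. In time polynomial in $m$ and $\Pi$, one can construct a data set and a number $E$ such that every $G\in\mathcal M_{n-2}$ misclassifies at least $E+\mathrm{fail}(G)$ records, with equality if $G$ is plain.*

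*Proof.* Put $J=2^s$. Since $|\sigma_G(K)|<J$, we may assume that $|t|\le J$ in every test. After merging repetitions, there are $O(m^s)$ tests. Outside $U$, reserve features $z$, $z'$ and $e_t$ for $-J\le t\le J$, together with $\lceil\sqrt m\rceil$ padding features.

*Probes.* We form the following labeled inputs, which we call probes. The last two kinds are called guards.

| Purpose | Input before padding | Label | Copies |
|---|---|---|---|
| Test $\sigma_G(K)\ge t$ | $K\cup\{z,z',e_t\}$ | 1 | its penalty |
| Test $\sigma_G(K)<t$ | $K\cup\{z,z',e_t\}$ | 0 | its penalty |
| Guard for each $i\in V$ | $\{i,z,z',e_{-J}\}$ | 1 | $\Pi+1$ |
| Guard for the pair $z,z'$ | $\{z,z',e_1\}$ | 0 | $\Pi+1$ |

Pad each probe to size $r=3s+7$ so that any two probes share at most $r-2$ features. This can be done greedily. Each probe has $\Omega(m^{s+2})$ possible paddings, and each of the $O(m^s)$ earlier probes excludes $O(m)$ of them. A *shadow* of a probe $x$ is a set $x\cup\{i\}$ with $i\in V\setminus x$. Every shadow contains exactly one probe.

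*Intended log-odds.* Put $\Lambda=2^{r+4}J$, and define $h$ by the coefficients

$$\hat h(\varnothing)=1-r\Lambda,\qquad\hat h(\{e_t\})=\Lambda-2t,\qquad\hat h(\{i\})=\Lambda\ \text{ for all other features},$$

$$\hat h(\{z,z'\})=4J,\qquad\hat h(A)=2w_A\ \text{ for pairs and triples in }U.$$

All other coefficients are zero. Then $h(y)<0$ if $|y|<r$, and the coefficient $4J$ ensures that $h(x)>0$ for every probe $x$. Put $h_G(y)=\sum_{A\subseteq y}\hat h(A)\chi_G(A)$. By the choice of $\Lambda$,

$$\big|\,h_G(y)-\Lambda\,(|y\cap(P\cup C)|-r)\,\big|\le\Lambda/2\qquad\text{for }|y|\le r+1. \qquad (9)$$

*Data.* Let $M$ be the least power of two that is at least $(\Pi+1)m^{r+3}$. The data set has three parts:

1. For every $y$ with $|y|<r$, there are $M^{r+1-|y|}$ records with input $y$ and label 0, and $2^{h(y)}$ times as many with label 1.
2. For every shadow of a probe $x$, there are $M$ records with label 0 and $2^{h(x)}M$ with label 1.
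3. The probes occur as listed in the table.

The values of $h$ used here are bounded in terms of $s$. For large $m$ the counts are therefore integers, and their total is polynomial. Let $E$ be the sum, over the inputs in parts 1 and 2, of the smaller of the two label counts. Every classifier makes at least $E$ mistakes on these parts.

*Actual log-odds.* Use base 2 for $\ell$, which does not affect predictions. Let $y$ occur in the data, and suppose that $|y\cap S|<r$. Every input that agrees with $y$ on $S$ contains $y\cap S$. The input $y\cap S$ itself has $\Theta(M^{r+1-|y\cap S|})$ records of each label. Each of the $O(m^{r+1})$ others has $O(M^{r-|y\cap S|})$ records. Therefore

$$\ell_y(S)=h(y\cap S)+O(m^{-2}). \qquad (10)$$

Equation 10 also holds when $y$ is a probe and $y\subseteq S\ne V$. The agreeing inputs are then $y$ and its shadows $y\cup\{i\}$ with $i\notin S$. There is at least one such shadow, and each has label ratio $2^{h(y)}$.

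Equation 1 uses at most $2m+1$ values of $\ell_y$, none of them at $V$. With Equation 2, this gives

$$\ell_y[G]=h_G(y)+O(1/m) \qquad (11)$$

for every $G\in\mathcal M_{n-2}$ and every input in part 1 or 3. If $G$ is plain, Equation 11 also holds for shadows. Indeed, each set $S$ in Equation 1 is then a singleton or omits both $z$ and $z'$, so $|y\cap S|<r$.

*Mistakes.* By Equations 9 and 11, a plain structure predicts the majority label throughout parts 1 and 2, and so makes exactly $E$ mistakes there.

If $G$ is not full, it misclassifies the guard of a feature outside $P\cup C$. If $G$ is full and $\chi_G(\{z,z'\})=1$, it misclassifies the last guard, where $h_G=4J-1$. In either case it makes at least $E+\Pi+1>E+\mathrm{fail}(G)$ mistakes.

In the remaining case, which includes all plain structures, every guard is classified correctly. A test probe then has $h_G=1+2(\sigma_G(K)-t)$, so it is misclassified exactly when its test is violated. ∎

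The next lemma groups variables and colors a conflict graph. Related devices are used in lower bounds for graph embedding problems (Cygan, Fomin et al. 2017). Here we must arrange that only an arbitrarily small fraction of the exponent is lost.

**Lemma 5.** *Fix $q$, $\Delta$ and $0<\varepsilon<1$. There is an $s$ such that the following holds for all large $n$ and all $2\le d\le n-2$. Consider a $q$-CNF formula with at most $(1-\varepsilon)\Phi(m,k)$ variables, each occurring in at most $\Delta$ clauses. In polynomial time one can construct a number $F$ and a test system of width at most $s$, with polynomial total penalty and $|U|\le m-2\sqrt m$, such that:*

- *if the formula is satisfiable, then some plain $G\in\mathcal M_d$ has $\mathrm{fail}(G)\le F$;*
- *if any MB structure has $\mathrm{fail}(G)\le F$, then the formula is satisfiable.*

*Proof.* Put $R=m/k$, and let $R_0$ be a sufficiently large constant depending on $q$, $\Delta$ and $\varepsilon$.

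*Sparse case, $R\ge R_0$.* Divide the variables into groups of size $\lambda=\lfloor(1-\varepsilon/4)\log_2R\rfloor$, filling the last group with unused variables. Since $\Phi\le km\log_2(eR)$, there are at most $(1-\varepsilon/2)km$ groups. Greedily color the groups with $q\Delta\lambda$ colors so that groups meeting a common clause have different colors.

For each color, reserve $k$ disjoint *blocks* of $2^\lambda$ features. If the color has $a$ groups, also reserve $\lceil a/k\rceil$ features called *owners*. Give each group its own pair consisting of an owner and a block of its color. Different colors use disjoint features. The number of features used is at most

$$(1-\varepsilon/2)m+q\Delta\lambda(1+k2^\lambda)\le\big(1-\varepsilon/2+2q\Delta R^{-\varepsilon/4}\log_2R\big)m\le(1-\varepsilon/4)m.$$

For a group with owner $o$, identify the features $i$ of its block with the assignments to the group, and set $w_{\{i,o\}}=1$. Let $F$ be $2^\lambda-1$ times the number of groups. We use three kinds of tests.

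- For each group and each $i$ in its block, require $\sigma_G(\{i,o\})\ge1$, with penalty 1.
- For each group and all distinct $i,i'$ in its block, require $\sigma_G(\{i,i',o\})<2$, with penalty $F+1$.
- Suppose that a clause meets $j$ groups, with owners $o_1,\dots,o_j$. For all assignments $i_1,\dots,i_j$ to these groups that falsify it, require $\sigma_G(\{i_1,o_1,\dots,i_j,o_j\})<j$, with penalty $F+1$.

In a clause test the groups have different colors, so the only weighted subsets are the $j$ intended pairs. There are polynomially many tests, because $2^\lambda\le m$.

Suppose that $\mathrm{fail}(G)\le F$. Tests of the second kind allow at most one $i$ with $\chi_G(\{i,o\})=1$ in each group. The penalties of the first kind then force exactly one. Tests of the third kind show that these assignments satisfy the formula.

Conversely, a satisfying assignment selects one arc $i\to o$ for each group. Each owner receives at most $k$ arcs. These arcs define a plain structure in $\mathcal M_d$ with $\mathrm{fail}(G)=F$.

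*Dense case, $R<R_0$.* Take $m-\lceil3\sqrt m\rceil$ *ordinary* features, numbered from 0, and a large integer constant $\beta$. From the predecessors of feature $j$, form $\lfloor j/\beta\rfloor$ disjoint blocks of size $\beta$. A *slot* is a feature $j$ together with one of its blocks. A subset of that block is *admissible* if its size is at most $k_j=\lfloor(\beta-1)k/j\rfloor$. We let the slot store $\lfloor\log_2\binom\beta{\le k_j}\rfloor$ variables.

The slots can store the whole formula. To check this, let $\mathcal H(a)$ be the binary entropy of $\min(a,1/2)$. The standard estimates are

$$\log_2\binom j{\le k}\le j\,\mathcal H(k/j),\qquad\log_2\binom\beta{\le k_j}\ge\beta\,\mathcal H(k_j/\beta)-O(\log\beta).$$

Either $|k_j/\beta-k/j|\le2/\beta$, or both ratios are at least $1/2$. By uniform continuity of $\mathcal H$, the total capacity is at least $\Phi-\varepsilon_\beta m^2-o(m^2)$, where $\varepsilon_\beta\to0$ as $\beta\to\infty$. Also $\Phi\ge\sum_{j<m}\min(j,k)=\Omega(m^2/R_0)$. A large enough $\beta$ therefore gives capacity at least $(1-\varepsilon)\Phi$.

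For each slot, fix a map from all subsets of its block to assignments of its variables, such that every assignment comes from an admissible subset. Describe the subset by Boolean variables $\xi_{ij}$, one for each $i$ in the block. Rewrite each original clause by forbidding every combination of subsets that falsifies it. This produces at most $2^{q\beta}$ new clauses for each original clause, each on at most $q\beta$ distinct variables. Each $\xi_{ij}$ occurs in at most $\beta\Delta2^{q\beta}$ new clauses. Any solution of the new formula gives a solution of the original. Any solution of the original gives one of the new formula that uses only admissible subsets.

The *span* of a new clause is the set of endpoints $i,j$ of its variables. Two clauses *conflict* if a variable of one has both endpoints in the span of the other. A span contains boundedly many pairs, and each pair occurs in boundedly many clauses. The conflict graph thus has an orientation of bounded out-degree. Every subgraph then has a vertex of bounded degree, so the graph can be properly colored with a constant number of colors in polynomial time.

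Reserve one feature, called a *tag*, for each color, and two further tags $\tau_+$ and $\tau_-$. For every variable $\xi_{ij}$, set $w_{\{\tau_\pm,i,j\}}=\pm1$. If a clause of color $\tau$ contains $\xi_{ij}$, set $w_{\{\tau,i,j\}}$ to $+1$ or $-1$ according to the sign of that literal. This is unambiguous, because clauses sharing a variable conflict. Put $F=0$, and give each of the following tests penalty 1.

- Whenever $w_{\{\tau,i,j\}}=1$ and $w_{\{\tau',i,j\}}=-1$, use two tests to require $\sigma_G(\{\tau,\tau',i,j\})=0$.
- For a clause with span $K$, color $\tau$ and $a$ negative literals, require $\sigma_G(K\cup\{\tau\})\ge1-a$.

Because of $\tau_+$ and $\tau_-$, the first tests force $\chi_G(\{\tau,i,j\})$ to take a common value over all tags for which this triple has nonzero weight. Take this value as $\xi_{ij}$. By the coloring, the only weighted triples in a clause test are those of the clause itself. The test therefore holds exactly when the clause is satisfied.

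Conversely, take a solution that uses admissible subsets. Include the arc $i\to j$ when $\xi_{ij}=1$, and make every tag a parent of every ordinary feature. In the resulting plain structure, $\chi_G(\{\tau,i,j\})=\xi_{ij}$, so all tests hold. Each feature has at most $(1-1/\beta)k+O(1)\le k$ feature parents for large $m$. ∎

*Proof of Theorem 2.* Suppose that such an algorithm exists. Fix $q$ and put $\zeta=\varepsilon/8$. The sparsification lemma (Impagliazzo, Paturi et al. 2001) expresses a $q$-CNF formula on $v$ variables as a disjunction of at most $2^{\zeta v}$ such formulas on the same variables. Each has at most $c(q,\zeta)v$ clauses, and the time taken is $2^{\zeta v}v^{O(1)}$. In each formula, at most $\zeta v$ variables occur more than $\Delta=\lceil qc/\zeta\rceil$ times. Trying all values of these variables leaves at most $2^{2\zeta v}$ formulas in which each variable occurs at most $\Delta$ times.

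Choose the least $n$ for which $v\le(1-\zeta)\Phi(m,k)$, where $k=d(n)-1$. Consecutive values of $\Phi$ have ratio tending to 1. Indeed, the increase is at most $m$ when $k$ stays fixed, and at most $m+m\log_2m$ when $k$ increases by one. By Equation 4 and monotonicity in $k$, this is $o(\Phi)$ whether $k$ is eventually constant or tends to infinity. Lemma 2 now gives

$$\log_2MB_d(n)\le(1+o(1))\,\frac v{1-\zeta}.$$

Apply Lemma 5, with $\zeta$ in place of $\varepsilon$, and then Lemma 4. Each formula becomes a data set of polynomial size on which the least number of mistakes is at most $E+F$ exactly when the formula is satisfiable. The supposed algorithm therefore decides the original formula in time

$$2^{\left(2\zeta+\frac{1-\varepsilon}{1-\zeta}+o(1)\right)v}=O\big(2^{(1-\varepsilon/2)v}\big).$$

This holds for every $q$ and contradicts SETH. ∎

Theorem 2 also holds with Laplace smoothing and with leave-one-out error. Repeat every record in Lemma 4 $m^2$ times. Smoothing, or deleting one record, then changes each log-odds by $O(1/m)$, so all predictions determined in that proof stay the same. Deleting a record can only move the odds against its label, so the lower bound on mistakes in parts 1 and 2 also remains valid.

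## 6. A COMPARISON OF THE SIZE OF THE SEARCH SPACE AND THE COST OF SEARCH

Table 1 collects the bounds. In each of the first four rows, exhaustive search attains the lower bound to the stated precision. The structures can be enumerated through the descriptions used in Equation 3.

**Table 1:** Worst-case cost of finding an MB structure of least error. Times are given up to polynomial factors in the size of the data.

| Parent limit $d$ | $MB_d(n)$ | Wrapper evaluations | Time under SETH |
|---|---|---|---|
| $2$ | $n^{(1+o(1))n}$ | $n^{(1+o(1))n}$ | $n^{(1+o(1))n}$ |
| Fixed $d$ | $n^{(d-1+o(1))n}$ | $n^{(d-1+o(1))n}$ | $n^{(d-1+o(1))n}$ |
| $\lceil\alpha n\rceil$, $\frac12<\alpha<1$ | $\Theta(MB(n))$ | $\Theta(MB(n))$ | $2^{(1/2+o(1))n^2}$ |
| $n-2$ | $\Theta(MB(n))$ | $\Theta(MB(n))$ | $2^{(1/2+o(1))n^2}$ |
| $n-1$ | $MB(n)$ | none | polynomial |

In the first three rows, the bound on evaluations holds even when a small constant excess error is allowed. In the third and fourth rows, no merging of structures and no pruning rule based on observed errors can improve on Visweswaran and Cooper's count by more than a constant factor.

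Both proofs apply unchanged if the search is restricted to structures in which every feature is a child of the target. For $d=2$ these are the forest-augmented naive Bayes structures. Replacing likelihood by training error thus takes their selection from polynomial time to $n^{(1-o(1))n}$ time under SETH.

## 7. SUMMARY

We have shown that the number of MB structures determines the worst-case cost of selecting one by classification error. With a parent limit between $0.51n$ and $n-2$, a wrapper must evaluate a constant fraction of all MB structures. Under SETH, reading the data does not lower the exponent of exhaustive search at any limit from 2 to $n-2$. For this task, the reduction from BN structures to MB structures cannot be substantially extended.

These are worst-case results for tables estimated from frequencies. The constant $\gamma$ obtained in Theorem 1 is very small, although the example in Section 4 attains $\gamma=0.01$ with the same leading exponent. The results do not cover discriminatively trained parameters or the conditional likelihood score (Grossman and Domingos 2004).
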